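\documentclass[11pt,a4paper]{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\operatorname{E}}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Normal}{\operatorname{N}}
\newcommand{\eqdis}{\stackrel{d}{=}}
\newcommand{\distr}{\stackrel{d}{\to}}
\newcommand{\as}{\stackrel{\textrm{a.s.}}{\to}}
\newcommand{\im}{\mathrm{i}}

\title{A short proof of the large exposure asymptotics behind Mack's estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Engler and Lindskog obtained Mack's estimator of conditional mean squared error of prediction by letting exposure tend to infinity in a compound Poisson model whose claim sizes have finite variance and are independent of the payment delays. We give a short proof of this result, and of their limit theorems for the chain ladder estimators in a more general model, under the original assumptions. The proof rests on one observation: residuals standardized with the limiting parameters are asymptotically standard normal. Mack's two parameter estimators are then read off from the two components of an orthogonal projection. In the compound Poisson model, the limit of the standardized conditional mean squared error is identified as a shifted and scaled chi squared variable.
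\end{abstract}

\noindent {\bf Keywords}: claims reserving, chain ladder, Mack's estimator, standardized residuals

\section{Introduction}

An insurer who predicts outstanding claims costs by the chain ladder method also needs to know how large the prediction error may be. The usual answer is the estimator of conditional mean squared error of prediction that Mack \cite{Mack-93} derived from assumptions on two conditional moments of the accumulated claims amounts. These assumptions fail for the compound Poisson models of risk theory. They fail even for the Poisson model of Renshaw and Verrall \cite{Renshaw-Verrall-98}, whose maximum likelihood predictor is the chain ladder predictor; see Mack and Venter \cite{Mack-Venter-00} for a comparison.

Two kinds of asymptotics have been used to study the prediction error. Steinmetz and Jentsch \cite{Steinmetz-Jentsch-22} stay within Mack's model and let the number of accident years grow. Harnau and Nielsen \cite{Harnau-Nielsen-18} fix the size of the run-off triangle, let exposure grow, and obtain $F$ tests and $t$ forecast distributions for over-dispersed Poisson models. Working in the second regime, Engler and Lindskog \cite{EL} proved that, in a compound Poisson model, the standardized conditional mean squared error converges in distribution, and that estimating the mean of the limit gives exactly Mack's estimator.

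The argument in \cite{EL}, the only earlier proof known to us, has three separate parts. For the variance estimators, the fitted residuals are expanded as a random matrix times an asymptotically normal vector, the eigenspaces of the limiting covariance matrix are determined, and a lemma on Gaussian quadratic forms is applied. For the estimation error, a second normal approximation is combined with a rearranged double sum over accident and development years. For the remaining terms, a multivariate central limit theorem for compound renewal processes is established. Joint convergence of the terms is outlined in a remark.

The contribution of this paper is a simpler proof of Theorems 1--4 of \cite{EL} and of the joint convergence. We pass to the limit in the residuals \emph{before} any parameter is fitted. Each column of residuals then has the identity as its limiting covariance matrix, and fitting a development factor amounts to projecting the column on a unit vector. The component along this vector gives the estimation error, and the orthogonal component gives the chi squared limit of the variance estimator. There is no spectrum to compute and no double sum to rearrange. The Poisson assumption enters only through independent increments, their first two moments and a one-dimensional normal limit, so the renewal theorem \cite[Theorem 5]{EL} is not needed. The tools are the strong law, the central limit theorem for i.i.d.\ vectors and the basic rules of weak convergence. The same argument yields the explicit distribution of the limit, and a normal limit for the prediction error itself that does not require Poisson counts.

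The ingredients have their own history. The regression view of the chain ladder is found in Mack \cite{Mack-94}, and our residuals correspond to the innovations in the time series model of Buchwalder et al.\ \cite{Buchwalder-et-al-06}. The projection argument is the classical one for normal samples, see Cochran \cite{Cochran-34}. The centered contribution of a single claim, used in Lemma \ref{lem:residuals}, also appears in \cite{EL}, and its orthogonality is that of weighted Helmert contrasts, see Lancaster \cite{Lancaster-65}. R\"ohr \cite{Rohr-16} derived Mack's formula by linearizing the product of development factors, a step that we also take.

Section \ref{sec:model} specifies the models and Section \ref{sec:mack} the estimators. The limit theorems are stated in Section \ref{sec:lea} and evaluated in a small example in Section \ref{sec:example}. Section \ref{sec:proofs} contains the proofs.

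\section{The model}\label{sec:model}

We use the two models of \cite{EL}. Fix $T\geq 2$ and let $\mathcal{T}=\{1,\dots,T\}$. At exposure $\alpha$, accident year $j\in\mathcal{T}$ produces $M^{\alpha}_j$ claims. The $k$th of them has size $Z_{j,k}$ and is paid in development year $D_{j,k}\in\mathcal{T}$. The accumulated amounts are
\[
C^{\alpha}_{j,t}=\sum_{k=1}^{M^{\alpha}_j}Z_{j,k}I\{D_{j,k}\leq t\},\qquad j,t\in\mathcal{T},
\]
and $C^{\alpha}_{j,0}=0$. Those with $j+t\leq T+1$ are observed and generate the $\sigma$-algebra $\mathcal{D}^{\alpha}$.

In the {\bf special model}, $(M^{\alpha}_j)_{\alpha\geq 0}$ is a homogeneous Poisson process with intensity $\lambda_j\in(0,\infty)$. The sizes are copies of a variable $Z$ with $\E[Z]>0$ and $\E[Z^2]<\infty$, and the delays are copies of a variable $D$ with $q_t=\P(D=t)>0$ for all $t\in\mathcal{T}$. All counting processes, sizes and delays are independent. Conditioning on $M^{\alpha}_j$ gives, for real $\theta_1,\dots,\theta_T$,
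\begin{align}\label{eq:cells}
\E\Big[\exp\Big(\im\sum_{t=1}^T\theta_t(C^{\alpha}_{j,t}-C^{\alpha}_{j,t-1})\Big)\Big]
=\prod_{t=1}^T\exp\big(\alpha\lambda_jq_t\E[e^{\im\theta_tZ}-1]\big).
\end{align}
The incremental amounts are therefore independent compound Poisson variables, with means $\alpha\lambda_jq_t\E[Z]$ and with the common ratio of variance to mean
\[
\varphi=\E[Z^2]/\E[Z].
\]

\subsection{The general model}

The {\bf general model} allows other counting variables, and dependence between the size and the delay of a claim.
\begin{itemize}
\item[(GM1)] For each $j$, the pairs $(D_{j,k},Z_{j,k})$, $k\geq 1$, are independent copies of one pair $(D,Z)$, where $\E[Z^2]<\infty$ and $\E[ZI\{D=t\}]>0$ for all $t\in\mathcal{T}$.
\item[(GM2)] The count $M^{\alpha}_j$ is independent of $(D_{j,k},Z_{j,k})_{k\geq 1}$.
\item[(GM3)] The families $\{M^{\alpha}_j,(D_{j,k},Z_{j,k})_{k\geq 1}\}$, $j\in\mathcal{T}$, are independent.
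\item[(GM4)] For each $j$, $M^{\alpha}_j/\alpha\as\lambda_j\in(0,\infty)$ as $\alpha\to\infty$.
\end{itemize}
The special model satisfies (GM1)--(GM4). We write
\[
m_t=\E[ZI\{D\leq t\}],\qquad
S^{\alpha}_t=\sum_{j=1}^{T-t}C^{\alpha}_{j,t},\qquad
\Lambda_t=\sum_{j=1}^{T-t}\lambda_j,
\]
so that $0<m_1<\dots<m_T$. Unless otherwise stated, limits are taken as $\alpha\to\infty$. Since $M^{\alpha}_j\as\infty$, the strong law of large numbers gives
\begin{align}\label{eq:lln}
C^{\alpha}_{j,t}/M^{\alpha}_j\as m_t,\qquad
C^{\alpha}_{j,t}/\alpha\as\lambda_jm_t,\qquad
S^{\alpha}_t/\alpha\as\Lambda_tm_t.
\end{align}
Almost surely, all accumulated amounts are thus positive for large $\alpha$. Identities that involve division by such amounts, or their square roots, are meant on the event where these amounts are positive. How the expressions are defined elsewhere affects none of the limits.

\section{Mack's distribution-free chain ladder}\label{sec:mack}

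Mack \cite{Mack-93} assumes that accident years are independent and that, given the past of an accident year, the mean and the variance of its next accumulated amount are both proportional to the current one. The constants of proportionality are estimated by
\[
\widehat{f}_t=\frac{1}{S^{\alpha}_t}\sum_{j=1}^{T-t}C^{\alpha}_{j,t+1},\qquad
\widehat{\sigma}^2_t=\frac{1}{T-t-1}\sum_{j=1}^{T-t}\frac{(C^{\alpha}_{j,t+1}-\widehat{f}_tC^{\alpha}_{j,t})^2}{C^{\alpha}_{j,t}},
\]
for $t\leq T-1$ and $t\leq T-2$, respectively. A value for $\widehat{\sigma}^2_{T-1}$ has to be supplied separately, see Remark \ref{rem:last}.

From now on we fix an accident year $i\in\{2,\dots,T\}$ and let $r=T-i+1$ be its last observed development year. The chain ladder predictors are $\widehat{C}^{\alpha}_{i,t}=C^{\alpha}_{i,r}\prod_{s=r}^{t-1}\widehat{f}_s$ for $t\geq r$, and Mack's estimator of $\E[(C^{\alpha}_{i,T}-\widehat{C}^{\alpha}_{i,T})^2\mid\mathcal{D}^{\alpha}]$ is
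\begin{align}\label{eq:mack}
(\widehat{C}^{\alpha}_{i,T})^2\sum_{t=r}^{T-1}\frac{\widehat{\sigma}^2_t}{\widehat{f}^2_t}\bigg(\frac{1}{\widehat{C}^{\alpha}_{i,t}}+\frac{1}{S^{\alpha}_t}\bigg).
\end{align}
In the special model, the next increment is independent of the past by \eqref{eq:cells}, so both of Mack's moment assumptions are violated.

\section{Large exposure asymptotics}\label{sec:lea}

For $t\leq T-1$, the roles of Mack's parameters are played by the positive constants
\begin{align}\label{eq:parameters}
f_t=\frac{m_{t+1}}{m_t},\qquad
\sigma^2_t=\frac{\E[Z^2I\{D=t+1\}]+(f_t-1)^2\E[Z^2I\{D\leq t\}]}{m_t}.
\end{align}
They agree with the constants in \cite{EL}, because $(f_t-1)m_t=\E[ZI\{D=t+1\}]$. If $D$ and $Z$ are independent, then $\sigma^2_t=\varphi(f_t-1)+\varphi(f_t-1)^2=\varphi f_t(f_t-1)$. We write $\chi^2_{\nu}$ for a chi squared variable with $\nu$ degrees of freedom. The first result contains Theorem 1 of \cite{EL}.

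\begin{theorem}\label{thm:estimators}
In the general model, $\widehat{f}_t\as f_t$ for $t\leq T-1$, and $\widehat{C}^{\alpha}_{i,T}/C^{\alpha}_{i,T}\as 1$. Moreover, jointly for $t\leq T-2$,
\[
\widehat{\sigma}^2_t\distr\sigma^2_t\frac{\chi^2_{T-t-1}}{T-t-1}.
\]
If $D$ and $Z$ are independent, then so are these chi squared limits.
\end{theorem}

\subsection{Conditional mean squared error of prediction}

We abbreviate
\[
g=\prod_{t=r}^{T-1}f_t=\frac{m_T}{m_r},\qquad
\widehat{g}=\prod_{t=r}^{T-1}\widehat{f}_t,\qquad
\mu=\lambda_im_r.
\]
The object of interest is the standardized conditional mean squared error
\[
L^{\alpha}=\frac{\E[(C^{\alpha}_{i,T}-\widehat{g}\,C^{\alpha}_{i,r})^2\mid\mathcal{D}^{\alpha}]}{C^{\alpha}_{i,r}}.
\]
In the special model, expanding the square gives $L^{\alpha}=L^{\alpha}_1+L^{\alpha}_2+L^{\alpha}_3$, where
\begin{gather*}
L^{\alpha}_1=\frac{\E[(C^{\alpha}_{i,T}-gC^{\alpha}_{i,r})^2\mid\mathcal{D}^{\alpha}]}{C^{\alpha}_{i,r}},\qquad
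L^{\alpha}_2=C^{\alpha}_{i,r}(\widehat{g}-g)^2,\\
L^{\alpha}_3=2(g-\widehat{g})\E[C^{\alpha}_{i,T}-gC^{\alpha}_{i,r}\mid\mathcal{D}^{\alpha}].
\end{gather*}
The limits of all three terms are determined by the two variables
\[
H^{\alpha}=\alpha^{-1/2}(C^{\alpha}_{i,r}-\alpha\mu),\qquad
K^{\alpha}=\alpha^{1/2}(\widehat{g}-g).
\]
The estimation error $L^{\alpha}_2$ can be treated in the general model, as in Theorem 2 of \cite{EL}.

\begin{theorem}\label{thm:estimation_error}
In the general model, $K^{\alpha}\distr K$, where $K$ is centered normal with positive variance. Hence $L^{\alpha}_2\distr\gamma^2_i\chi^2_1$ with $\gamma^2_i=\mu\var(K)\in(0,\infty)$. If $D$ and $Z$ are independent, then
\begin{align}\label{eq:gamma}
\gamma^2_i=\mu g^2\sum_{t=r}^{T-1}\frac{\sigma^2_t}{f^2_t}\,\frac{1}{\Lambda_tm_t}.
\end{align}
\end{theorem}

The corresponding constant for $L^{\alpha}_1$ is
\begin{align}\label{eq:rho}
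\rho^2_i=\mu g^2\sum_{t=r}^{T-1}\frac{\sigma^2_t}{f^2_t}\,\frac{1}{\lambda_im_t}
=\sum_{t=r}^{T-1}f_r\cdots f_{t-1}\,\sigma^2_t\,f^2_{t+1}\cdots f^2_{T-1}.
\end{align}
In both expressions the coefficient of $\sigma_t^2$ is $(m_t/m_r)(m_T/m_{t+1})^2$. We can now state the main result.

\begin{theorem}\label{thm:main}
In the special model the following statements hold.
\begin{itemize}
\item[(a)] The families $(H^{\alpha})_{\alpha>0}$ and $(K^{\alpha})_{\alpha>0}$ are independent, and $(H^{\alpha},K^{\alpha})\distr(H,K)$, where $H\sim\Normal(0,\varphi\mu)$ and $K\sim\Normal(0,\gamma^2_i/\mu)$ are independent.
\item[(b)] With joint convergence,
\begin{align*}
L^{\alpha}_1&=\frac{\alpha}{C^{\alpha}_{i,r}}\Big(\varphi\mu(g-1)+(g-1)^2(H^{\alpha})^2\Big)
\distr\varphi(g-1)+\frac{(g-1)^2H^2}{\mu},\\
L^{\alpha}_2&=\frac{C^{\alpha}_{i,r}}{\alpha}(K^{\alpha})^2\distr\mu K^2,\\
L^{\alpha}_3&=2(g-1)H^{\alpha}K^{\alpha}\distr 2(g-1)HK.
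\end{align*}
The three limits have means $\rho^2_i$, $\gamma^2_i$ and $0$.
\item[(c)] We have $L^{\alpha}\distr L\eqdis\varphi(g-1)+\big(\varphi(g-1)^2+\gamma^2_i\big)\chi^2_1$, and
\begin{align}\label{eq:meanL}
\E[L]=\rho^2_i+\gamma^2_i=\mu g^2\sum_{t=r}^{T-1}\frac{\sigma^2_t}{f^2_t}\bigg(\frac{1}{\lambda_im_t}+\frac{1}{\Lambda_tm_t}\bigg).
\end{align}
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:mack}
Formula \eqref{eq:meanL} yields Mack's estimator. Replace $f_t$, $g$, $\mu$, $\lambda_im_t$ and $\Lambda_tm_t$ by $\widehat{f}_t$, $\widehat{g}$, $C^{\alpha}_{i,r}/\alpha$, $\widehat{C}^{\alpha}_{i,t}/\alpha$ and $S^{\alpha}_t/\alpha$, which are strongly consistent by \eqref{eq:lln}, and replace $\sigma^2_t$ by $\widehat{\sigma}^2_t$. The exposure $\alpha$ cancels, leaving a statistic $\widehat{L}^{\alpha}$ for which $C^{\alpha}_{i,r}\widehat{L}^{\alpha}$ is exactly \eqref{eq:mack}.
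\end{remark}

\begin{remark}
Theorem \ref{thm:main} contains Theorems 3 and 4 and Remark 10 of \cite{EL}. To compare the statements, note that $\varphi\mu=\lambda_i\E[Z^2]\P(D\leq r)$ and $\varphi\mu(g-1)=\lambda_i\E[Z^2]\P(D>r)$. The variables called $A^{\alpha}_1$ and $A^{\alpha}_2$ there equal $-(g-1)H^{\alpha}$ and $-K^{\alpha}$, see \eqref{eq:moments} below.
\end{remark}

\begin{remark}\label{rem:last}
None of the theorems depends on how $\widehat{\sigma}^2_{T-1}$ is chosen. For $T\geq 3$, the relation $\sigma^2_t=\varphi f_t(f_t-1)$ of the special model suggests
\[
\widehat{\sigma}^2_{T-1}=\widehat{\sigma}^2_{T-2}\,\frac{\widehat{f}_{T-1}(\widehat{f}_{T-1}-1)}{\widehat{f}_{T-2}(\widehat{f}_{T-2}-1)}.
\]
With this choice, Theorem \ref{thm:estimators} and Slutsky's theorem show that, in the special model, $\widehat{L}^{\alpha}$ converges in distribution to a variable with mean $\E[L]$.
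\end{remark}

If we do not condition on the triangle, the constant in \eqref{eq:meanL} appears without any Poisson assumption.

\begin{corollary}\label{cor:normal}
In the general model with $D$ and $Z$ independent,
\[
(C^{\alpha}_{i,r})^{-1/2}\big(C^{\alpha}_{i,T}-\widehat{C}^{\alpha}_{i,T}\big)\distr\Normal(0,\rho^2_i+\gamma^2_i).
\]
\end{corollary}

\section{Numerical illustration}\label{sec:example}

The limits can be evaluated without simulation. Take the special model with $T=i=3$, $Z\equiv 1$, $\lambda_1=\lambda_2=\lambda_3=1$ and $(q_1,q_2,q_3)=(1/2,1/4,1/4)$. Then $(f_1,f_2)=(3/2,4/3)$, $(\sigma^2_1,\sigma^2_2)=(3/4,4/9)$, $g=2$ and $\mu=1/2$, which gives $\rho^2_3=2$ and $\gamma^2_3=4/3$. With $\widehat{\sigma}^2_2$ as in Remark \ref{rem:last},
\[
L^{\alpha}\distr 1+\tfrac{7}{3}\chi^2_1,\qquad \widehat{L}^{\alpha}\distr\tfrac{10}{3}\chi^2_1.
\]
Both limits have mean $10/3$, but their distributions differ. The agreement between Mack's estimator and the true conditional error is thus an agreement of the means of the limits.

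\section{Proofs}\label{sec:proofs}

We begin with the standardized residuals
\[
W^{\alpha}_{j,t}=\frac{C^{\alpha}_{j,t+1}-f_tC^{\alpha}_{j,t}}{\sigma_t(C^{\alpha}_{j,t})^{1/2}},\qquad j\in\mathcal{T},\quad 1\leq t\leq T-1.
\]

\begin{lemma}\label{lem:residuals}
In the general model, $(W^{\alpha}_{j,t})\distr(W_{j,t})$, an array with independent $\Normal(0,\Gamma)$ distributed rows. The matrix $\Gamma$ is nonsingular and has unit diagonal. It is the identity if $D$ and $Z$ are independent.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:residuals}]
Let $h=(h_1,\dots,h_{T-1})$, where
\[
h_t(d)=\frac{I\{d\leq t+1\}-f_tI\{d\leq t\}}{\sigma_tm_t^{1/2}}.
\]
By \eqref{eq:parameters}, each $Zh_t(D)$ has mean $0$ and variance $1$. Let $\Gamma$ be the covariance matrix of $Zh(D)$. For fixed $j$, the vectors $X_n=n^{-1/2}\sum_{k=1}^nZ_{j,k}h(D_{j,k})$, with $X_0=0$, converge in distribution to $X\sim\Normal(0,\Gamma)$ as $n\to\infty$. For bounded continuous $b$, the numbers $b_n=\E[b(X_n)]$ thus tend to $\E[b(X)]$, and (GM2) and bounded convergence give
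\[
\E[b(X_{M^{\alpha}_j})]=\E[b_{M^{\alpha}_j}]\to\E[b(X)].
\]
Now $W^{\alpha}_{j,t}$ is the $t$th component of $X_{M^{\alpha}_j}$ multiplied by $(m_tM^{\alpha}_j/C^{\alpha}_{j,t})^{1/2}$, a factor that tends to $1$ by \eqref{eq:lln}. So each row converges in distribution to $X$, and the rows are independent by (GM3).

The function $h_t$ is constant on $\{1,\dots,t\}$, nonzero at $t+1$ and zero afterwards. If $t$ is the last index at which a vector $a\neq 0$ is nonzero, then $\sum_sa_sZh_s(D)$ is a nonzero multiple of $Z$ on $\{D=t+1\}$. By (GM1) it does not vanish almost surely, so $\Gamma$ is nonsingular. If $D$ and $Z$ are independent, then $\E[h_s(D)]=0$. For $s<t$ we have $h_sh_t=h_t(1)h_s$, and hence $\Gamma_{s,t}=\E[Z^2]h_t(1)\E[h_s(D)]=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:estimators}]
By \eqref{eq:lln}, $\widehat{f}_t\as m_{t+1}/m_t$ and $\widehat{C}^{\alpha}_{i,T}/C^{\alpha}_{i,T}\as gm_r/m_T=1$. In $\mathbb{R}^{T-t}$, consider the column $W^{\alpha}_t=(W^{\alpha}_{j,t})_{j\leq T-t}$ and the unit vector
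\[
u^{\alpha}_t=\big((C^{\alpha}_{j,t}/S^{\alpha}_t)^{1/2}\big)_{j\leq T-t}
\as u_t=\big((\lambda_j/\Lambda_t)^{1/2}\big)_{j\leq T-t}.
\]
Their inner product is
\begin{align}\label{eq:projection}
Y^{\alpha}_t=\langle u^{\alpha}_t,W^{\alpha}_t\rangle=(S^{\alpha}_t)^{1/2}(\widehat{f}_t-f_t)/\sigma_t.
\end{align}
Subtracting $Y^{\alpha}_tu^{\alpha}_t$ from $W^{\alpha}_t$ therefore replaces $f_t$ by $\widehat{f}_t$ in every residual. Put $W_t=(W_{j,t})_{j\leq T-t}$ and $Y_t=\langle u_t,W_t\rangle$. Lemma \ref{lem:residuals}, Slutsky's theorem and continuous mapping give, jointly in $t$, that $Y^{\alpha}_t\distr Y_t$ and, for $t\leq T-2$,
\[
(T-t-1)\,\widehat{\sigma}^2_t/\sigma^2_t=\|W^{\alpha}_t-Y^{\alpha}_tu^{\alpha}_t\|^2\distr\|W_t-Y_tu_t\|^2.
\]
The entries of $W_t$ come from different rows, so $W_t$ is a standard normal vector. Its coordinates in an orthonormal basis beginning with $u_t$ are again independent and standard normal. The first of them is $Y_t$, and $\|W_t-Y_tu_t\|^2$ is the sum of the squares of the other $T-t-1$. If $D$ and $Z$ are independent, then $\Gamma$ is the identity and the columns $W_t$ are independent.
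\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:estimation_error}]
By \eqref{eq:projection} and \eqref{eq:lln},
\[
K^{\alpha}=\alpha^{1/2}g\bigg(\prod_{t=r}^{T-1}\bigg(1+\frac{\sigma_tY^{\alpha}_t}{f_t(S^{\alpha}_t)^{1/2}}\bigg)-1\bigg)
\distr g\sum_{t=r}^{T-1}\frac{\sigma_tY_t}{f_t(\Lambda_tm_t)^{1/2}}=K,
\]
since the terms of the expanded product with two or more factors $Y^{\alpha}_t$ are $O_{\P}(\alpha^{-1})$. The limit is a nontrivial linear combination of the $W_{j,t}$. It is therefore centered normal, with positive variance because $\Gamma$ is nonsingular. Hence $L^{\alpha}_2=(C^{\alpha}_{i,r}/\alpha)(K^{\alpha})^2\distr\mu K^2$. If $D$ and $Z$ are independent, then the $Y_t$ are independent and standard normal, which gives \eqref{eq:gamma}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) By \eqref{eq:cells} and dominated convergence, using $|e^{\im x}-1-\im x|\leq x^2/2$,
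\[
\E[e^{\im\theta H^{\alpha}}]
=\exp\Big(\alpha\lambda_i\P(D\leq r)\E\big[e^{\im\theta Z/\sqrt{\alpha}}-1-\im\theta Z/\sqrt{\alpha}\big]\Big)
\to e^{-\varphi\mu\theta^2/2}.
\]
The variables $H^{\alpha}$ involve only accident year $i$, and the variables $K^{\alpha}$ only the years $j\leq T-r=i-1$. The two families are thus independent, and (a) follows from Theorem \ref{thm:estimation_error}.

(b) By \eqref{eq:cells} and the independence of accident years, $C^{\alpha}_{i,T}-C^{\alpha}_{i,r}$ is independent of $\mathcal{D}^{\alpha}$. Its mean is $\alpha\mu(g-1)$ and its variance is $\varphi$ times its mean. Subtracting the observed amount $(g-1)C^{\alpha}_{i,r}$ gives
\begin{align}\label{eq:moments}
\begin{split}
\E[C^{\alpha}_{i,T}-gC^{\alpha}_{i,r}\mid\mathcal{D}^{\alpha}]&=-\alpha^{1/2}(g-1)H^{\alpha},\\
\var(C^{\alpha}_{i,T}-gC^{\alpha}_{i,r}\mid\mathcal{D}^{\alpha})&=\alpha\varphi\mu(g-1).
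\end{split}
\end{align}
This proves the identities in (b). They express the three terms as continuous functions of $(H^{\alpha},K^{\alpha},C^{\alpha}_{i,r}/\alpha)\distr(H,K,\mu)$, so the terms converge jointly. By (a), the limits have means $\varphi g(g-1)$, $\gamma^2_i$ and $0$. Finally, since $\sigma^2_t=\varphi f_t(f_t-1)$, the first sum in \eqref{eq:rho} telescopes:
\[
\rho^2_i=\varphi g^2m_r\sum_{t=r}^{T-1}\Big(\frac{1}{m_t}-\frac{1}{m_{t+1}}\Big)=\varphi g(g-1).
\]

(c) The limits in (b) add up to $L=\varphi(g-1)+\mu^{-1}\big((g-1)H+\mu K\big)^2$. By (a), the variable $(g-1)H+\mu K$ is centered normal with variance $\mu\big(\varphi(g-1)^2+\gamma^2_i\big)$. Adding the three means gives \eqref{eq:meanL}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:normal}]
Write $C^{\alpha}_{i,T}-gC^{\alpha}_{i,r}=m_T\sum_{t=r}^{T-1}(C^{\alpha}_{i,t+1}/m_{t+1}-C^{\alpha}_{i,t}/m_t)$. The standardized prediction error then equals
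\[
\sum_{t=r}^{T-1}\frac{m_T}{m_{t+1}}\,\sigma_t\bigg(\frac{C^{\alpha}_{i,t}}{C^{\alpha}_{i,r}}\bigg)^{1/2}W^{\alpha}_{i,t}
-\bigg(\frac{C^{\alpha}_{i,r}}{\alpha}\bigg)^{1/2}K^{\alpha}.
\]
By Lemma \ref{lem:residuals}, \eqref{eq:lln} and \eqref{eq:rho}, the sum converges in distribution to $\Normal(0,\rho^2_i)$. It involves only accident year $i$ and is therefore independent of $K^{\alpha}$. Theorem \ref{thm:estimation_error} and Slutsky's theorem complete the proof.
\end{proof}

\end{document}
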